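# Two Laplacian Spectra Identify Almost Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral persistence descriptors such as SpectRe record Laplacian eigenvalues along a filtration of a graph. They separate more graphs than persistent homology, but it was not known whether they identify a typical graph. We prove that two spectra suffice. With probability $1-\exp(-n^{\Omega(1)})$, a random graph $G$ is determined among all graphs by the Laplacian spectra of $G$ and $G-e$, simultaneously for every edge $e$. This holds for dense Erdős–Rényi graphs, for dense random regular graphs, and for an arbitrary graph after any fixed amount of random noise. Consequently SpectRe, with the curvature filtration used in its original experiments, identifies almost every graph and almost every dense regular graph. Without its eigenvalues, the same descriptor confuses a typical graph with $\exp(\Omega(n^2))$ others.

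## 1 Introduction

A graph model can only separate inputs that its features separate. Message-passing networks are limited by color refinement [1], so they return the same output on all uncolored $d$-regular graphs of a given order. Persistent homology (PH) adds information by following components and cycles through a filtration [2, 3], and persistent Laplacians add eigenvalues [4, 5]. Ji, Souza and Garg [6] combined these ideas in SpectRe and proved it strictly more expressive than its non-spectral part, RePHINE [2].

Strict expressivity needs only one separating pair, and the experiments in [6] suggest a much larger effect. The natural question is whether the diagram of a typical graph differs from that of *every* other graph. For a filtration that adds all edges at once, this asks whether almost all graphs are determined by their Laplacian spectrum. That problem of van Dam and Haemers [7] is open, as is its adjacency version, Haemers' conjecture.

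Koval and Kwan [8] found exponentially many graphs determined by their adjacency spectrum. Xiang [9] built, from matrix and Hadamard products, an intricate matrix whose spectrum identifies almost every graph. The closest result to ours is Xiang's recent theorem [10] that $G(n,1/2)$ is determined with high probability by its generalized spectrum, that is, by the adjacency spectra of the graph and its complement. Its proof uses invariance under Seidel switching, which is special to edge probability $1/2$. Moreover, the complement supplies no new spectral information for Laplacians or for regular graphs.

We show that the last step of an edge filtration supplies the missing information: **the Laplacian spectra before and after inserting any one edge identify the graph.** To our knowledge, no bounded number of Laplacian spectra was previously known to identify even a positive proportion of graphs. The theorem also covers random regular graphs and random perturbations of worst-case graphs. It thus gives a spectral counterpart to the average-case and smoothed guarantees for color refinement [11, 12].

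Table 1 lists the results. Proofs are in Appendix A.

**Table 1: Summary of results.**

| Statement | Location |
|---|---|
| The spectra of $G$ and $G-e$ identify $G$, for every edge $e$ | Theorem 3.1 |
| SpectRe identifies $G$ under every filtration with a unique last edge | Theorem 4.1 |
| Diffusion distance and Forman–Ricci curvature give such filtrations | Theorem 4.2 |
| RePHINE with curvature identifies almost no graphs | Proposition 4.3 |

## 2 Preliminaries

Graphs are simple, and $G$ has vertex set $V=\{1,\dots,n\}$. Its adjacency matrix is $A$, its degrees are $d_i$, and its Laplacian is $L=\operatorname{diag}(d_i)-A$. We write $\operatorname{Spec}(G)$ for the multiset of eigenvalues of $L$, and $e_i$ for the standard basis vectors.

### 2.1 Spectral Persistence

An **edge filtration** is a function $f:E(G)\to\mathbb R$. All vertices are present from the start, and $G_t$ contains the edges with $f\le t$. This includes the color-based filtrations of [6].

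**Definition 2.1** ([6]). The **SpectRe diagram** is a multiset of tuples $(b,d,\alpha,\gamma,\rho)$. Each vertex gives a tuple with $b=0$, where $d$ is the time at which the component it represents dies, possibly $\infty$. Each independent cycle gives a tuple with $b=1$, where $d$ is its birth time. The entry $\rho$ lists the nonzero Laplacian eigenvalues of the component of $G_d$ containing that vertex or cycle. For a vertex, $\alpha$ is a vertex filter value and $\gamma$ is the least value of $f$ on an incident edge. Both vanish for cycles.

Keeping $(b,d,\rho)$ gives the **LS diagram**, and keeping $(b,d,\alpha,\gamma)$ gives **RePHINE**. A diagram **identifies** $G$ if every filtered graph with that diagram has underlying graph isomorphic to $G$.

### 2.2 Random Graph Models

**Definition 2.2.** Fix $0<\varepsilon\le 1/2$. An **$\varepsilon$-random graph** is drawn from one of two models.

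- **(I)** Edges are independent, with arbitrary probabilities $p_{ij}\in[\varepsilon,1-\varepsilon]$.
- **(R)** The graph is uniform among $d$-regular graphs, where $\varepsilon n\le d\le(1-\varepsilon)n$ and $dn$ is even.

Model (I) includes $G(n,p)$ for fixed $p\in(0,1)$ and dense stochastic block models. It also includes the smoothed model, in which each pair of an arbitrary graph is flipped with probability $\varepsilon$. Throughout, $n$ is large and implied constants depend only on $\varepsilon$.

## 3 Identification from Two Spectra

### 3.1 The Main Theorem

> **Theorem 3.1.** With probability $1-\exp(-\Omega(n^{1/1000}))$, an $\varepsilon$-random graph $G$ has the following property. For every edge $e$ of $G$, every graph $H$ and every edge $e'$ of $H$, if
> $$\operatorname{Spec}(H)=\operatorname{Spec}(G)\quad\text{and}\quad\operatorname{Spec}(H-e')=\operatorname{Spec}(G-e),$$
> then there is an isomorphism from $H$ to $G$ taking $e'$ to $e$.

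Nothing is assumed about $H$, and $e$ may be chosen after seeing $G$. This lets the theorem apply to filtrations that are computed or learned from the graph.

**Example 3.2.** Some exceptional graphs must remain. In a strongly regular graph, each power of $L$ is a combination of $I$, $A$ and the all-ones matrix, with coefficients determined by the parameters. By identity (A.7) below, both spectra then depend only on the parameters. Hence they do not separate the Shrikhande graph from the $4\times4$ rook's graph.

### 3.2 Proof Strategy and Earlier Methods

Let $e=ac$. The two spectra produce a rational orthogonal matrix $Q$ conjugating $L_H$ to $L$. The finite $\mathbb Z[L]$-module $N=\mathbb Z^n/(\mathbb Z^n\cap Q\mathbb Z^n)$ measures how far $Q$ is from integral. We control it in three steps.

1. **Its simple quotients are not too large.** Each gives an isotropic eigenvector over a finite field with equal entries at $a$ and $c$. Contracting $ac$ leaves polynomially many candidates, and reshuffling the neighbors of $a$ and $c$ eliminates those over large fields (Proposition A.5).
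2. **The module itself is small.** A first-moment estimate excludes suitable quotients of intermediate size (Proposition A.8).
3. **A small module forces an isomorphism.** The columns of $Q$ are unit vectors, whereas nonconstant characters of small modules are spread around the circle (Lemma A.2).

The reduction to rational orthogonal matrices and isotropy goes back to Wang and Xu [13], and a module viewpoint is developed by Lvov and Van Werde [14]. Several steps have counterparts in Xiang [10]: listing primes through a discriminant, cutting down eigenspaces, lifting structured vectors to characteristic zero, and counting Gram data. The character sums follow Wood [15]. Watch lists and neighbor reshuffling appear in Nguyen and Wood [16]. Reshuffling is also used in [17], which treats eigenvalue gaps of Erdős–Rényi Laplacians. Our use of almost periods and dissociated sets draws on [18, 19, 20].

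The main new ingredients are Lemma A.2 and Proposition A.4. They give anti-concentration of eigenvectors on precisely the vertices that reshuffling can move, in every characteristic, even when all degrees are fixed.

## 4 Expressive Power of SpectRe

A filtration has a **unique last edge** if it attains its maximum only once.

> **Theorem 4.1.** With probability $1-\exp(-\Omega(n^{1/1000}))$, an $\varepsilon$-random graph $G$ is identified by its LS diagram, and hence by its SpectRe diagram, under every edge filtration with a unique last edge.

To obtain a graph invariant, the filtration must not depend on vertex labels. Two standard choices are the squared diffusion distance and the augmented Forman–Ricci curvature:
$$f_{\rm diff}(ac)=(e_a-e_c)^{\top}\exp(-L)(e_a-e_c),\qquad f_{\rm FR}(ac)=4-d_a-d_c+3(A^2)_{ac}.$$
The isomorphism experiments of [6] use $f_{\rm FR}$, with degree as the vertex filter.

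> **Theorem 4.2.** With probability $1-o(1)$, SpectRe identifies $G$ in each of the following cases:
>
> (a) the filtration is $f_{\rm diff}$ and $G$ is $\varepsilon$-random;
>
> (b) the filtration is $f_{\rm FR}$, and $G$ is drawn from (R) or from $G(n,p)$ with $p\in[\varepsilon,1-\varepsilon]$.

The eigenvalues are essential to part (b).

**Proposition 4.3.** With the degree and curvature filters, an $\varepsilon$-random graph shares its RePHINE diagram with $\exp(\Omega(n^2))$ pairwise non-isomorphic graphs, with probability $1-\exp(-\Omega(n^2))$.

**Limitations.** The results are asymptotic, concern dense graphs, and use exact eigenvalues. They give no efficient reconstruction algorithm. Reducing two spectra to one would settle the Laplacian problem of [7], which we do not do.

## 5 Conclusion

Two consecutive Laplacian spectra identify a typical dense graph, even a regular one. With the curvature filtration, adding eigenvalues therefore turns a descriptor that identifies almost no graphs into one that identifies almost all of them. Random regular graphs of fixed degree are a natural next case.

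## A Proofs

Put $k=\lceil n^{1/1000}\rceil$ and $\ell=n^{1/100}$. An abelian group is **small** if its order is at most $\exp(\ell)$. There are $\exp(O(\ell))$ small groups, each with $\exp(O(\ell^2))$ endomorphisms. Characters take values in $\mathbb R/\mathbb Z$. We write $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $\omega(t)=\exp(2\pi\sqrt{-1}\,t)$.

A **root** is a vector $e_a-e_c$ with $a\ne c$. Let $S_{ac}$ be the set of vertices other than $a,c$ that are adjacent to exactly one of them.

### A.1 Properties of the Models in Section 2

Let $\mathbb P_0$ be the law of $G$ in model (I). In model (R), let it be the law of $G(n,p)$ with $p=d/(n-1)$.

Given disjoint pairs $(a_s,c_s)$, $1\le s\le t$, let $W$ be the set of remaining vertices. For $i\in S_{a_sc_s}\cap W$, let the bit $\sigma_{is}$ record which member of the pair is adjacent to $i$. The **class** of $G$ consists of the graphs that differ from $G$ only in these bits.

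**Lemma A.1.**

(a) Every event satisfies $\mathbb P\le n^n\mathbb P_0$. An event depending only on the pairs that meet $T\subseteq V$ satisfies $\mathbb P\le\exp(|T|n^{0.6})\mathbb P_0$.

(b) For some $\beta=\beta(\varepsilon)>0$, with probability $1-\exp(-\Omega(n))$ the graph is **typical**: each of the four adjacency patterns to any two vertices is realized by at least $3\beta n$ other vertices.

(c) Let $t\le n^{1/3}$, and condition on a class containing a typical graph. The law of the bits is at most $n^t$ times a law under which they are independent and take each value with probability at least $\varepsilon^2$.

*Proof.* Part (a) is trivial in (I). For (R) we use the following form of the McKay–Wormald formula [21]. Suppose a sequence of $m$ degrees has even sum and lies within $O(\sqrt m)$ of its mean $p'(m-1)$, where $p'$ is bounded away from $0$ and $1$. Then its probability in $G(m,p')$ is
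$$\Theta(1)\prod_i\mathbb P\big(\operatorname{Bin}(m-1,p')=d_i\big).$$
With $\kappa=(2\pi p(1-p)n)^{-1/2}$, this gives $\mathbb P_0(d\text{-regular})=\Theta(\kappa^n)\ge n^{-n}$. That proves the first claim, and the second when $|T|>\sqrt n$.

Let $1\le r=|T|\le\sqrt n$. Given the pairs meeting $T$, regularity prescribes degrees in $[d-r,d]$ on the other vertices, with density $p'=p+O(r/n)$. The probability of this sequence is largest at edge probability $p'$, so it is at most $\exp(O(r))\kappa^{n-r}$. Bayes' rule bounds the density ratio by $n^{O(r)}$.

Part (b) follows from (a) and Hoeffding's inequality.

In (I), the bits in (c) are already independent, with the stated bounds. In (R), the vectors $(\sigma_{is})_i$ are independent, and each is uniform subject to a prescribed sum. Each has length at least $\beta n$, and its sum is within $t$ of half its length. Fair bits attain that sum with probability at least $1/n$. ∎

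### A.2 Proofs for Section 3

#### Eigenvectors in small groups

An **eigenlabeling** in an abelian group $\Gamma$ is a vector $g\in\Gamma^n$ such that, for some $\varphi\in\operatorname{End}\Gamma$ and $\mu\in\Gamma$,
$$(Lg)_i=\varphi(g_i)+\mu\tag{A.1}$$
for all but at most four *exceptional* vertices $i$.

**Lemma A.2.** There is $\eta=\eta(\varepsilon)>0$ such that the following holds with probability $1-\exp(-\Omega(n))$. Let $g$ be an eigenlabeling in a small group, and let $\chi$ be a character with $\chi\circ g$ nonconstant. For all $a\ne c$ and every closed arc of length $\eta$, at least $\eta n$ vertices $i\in S_{ac}$ have $\chi(g_i)$ outside the arc.

*Proof.* Suppose that $G$ is typical and the conclusion fails. Put $x=\chi\circ g$.

*Step 1: a few pairs detect $\chi$.* A *witness* is a list of at most $\lceil\eta^{-2}\rceil$ disjoint pairs $\{j,j'\}$ with $\sum\|x_j-x_{j'}\|^2\ge1/16$. If a vertex set contains no witness, then all but $O(\eta^{-2})$ of its values lie in an arc of length $\eta/2$. To see this, take a maximal matching of pairs at distance at least $\eta/4$.

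If some witness avoids $a,c$, fix it and put $S=S_{ac}$. Otherwise put $S=V$, and replace $\chi$ by the first multiple $2^s\chi$, $s\ge0$, that has a witness. One exists, because repeated doubling separates two distinct values by at least $1/4$. In both cases we now have a witness, and an arc of length $\eta$ that misses fewer than $\eta n$ of the values on $S$.

Call $i$ *active* if the witness pairs with $i\in S_{jj'}$ contribute at least $\beta/16$ to the sum. Since $|S_{jj'}|\ge6\beta n$, averaging gives at least $5\beta n$ active vertices.

*Step 2: almost periods.* Let $\delta=n^{-0.1}$ and $w(t)=\exp(-\varepsilon^2\sin^2\pi t)$. The independent bits in Lemma A.1(c) satisfy $|\mathbb E\,\omega(\sigma t)|\le w(t)$. For a list of disjoint pairs $(a_s,c_s)$ extending the witness, and a uniform character $\xi$, define
$$F_i(\xi)=\prod_{s:\,i\in S_{a_sc_s}}w\big(\xi(g_{a_s}-g_{c_s})\big),\qquad\rho_i=\mathbb E_\xi F_i(\xi),$$
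$$B_i=\{\gamma\in\Gamma:\ \mathbb E_\xi F_i(\xi)w(\xi(\gamma))>(1-\delta)\rho_i\}.$$
The function $f(\gamma)=\mathbb E_\xi F_i(\xi)\omega(\xi(\gamma))$ is real. Since $1-\cos2\pi t=O(1-w(t))$, it is at least $(1-O(\delta))\rho_i$ on $B_i$. Parseval's identity gives $\sum f(\gamma)^2=\mathbb E F_i^2\le\rho_i$, so
$$|B_i|\le(1+o(1))/\rho_i.\tag{A.2}$$

Now let $i$ be active. The inequality $\|y\|^2+\|y+z\|^2\ge\|z\|^2/2$ gives $F_i(\xi)F_i(\xi+\chi)\le(1-c_0)^2$, with $c_0>0$ independent of $\eta$. By Parseval and the AM–GM inequality,
$$0\le\sum_\gamma f(\gamma)^2\omega(\chi(\gamma))=\mathbb E_\xi F_i(\xi)F_i(\xi+\chi)\le(1-c_0)\rho_i.$$
Hence $\sum_\gamma f(\gamma)^2\cos^2\big(\pi(\chi(\gamma)-\theta)\big)\le(1-c_0/2)\rho_i$ for every $\theta$. For small $\eta$, every arc $J$ of length $\eta$ therefore satisfies
$$|\{\gamma\in B_i:\chi(\gamma)\in J\}|\le(1-c_0/4)/\rho_i.\tag{A.3}$$

*Step 3: choosing the list.* Start with the witness. Append a pair $\{j,j'\}$ of unused vertices other than $a,c$ whenever $g_j-g_{j'}\notin B_i$ for at least $\delta n$ vertices $i\in S_{jj'}$. Each addition multiplies $\prod_i\rho_i$ by at most $(1-\delta)^{\delta n}$. Since $\exp(-\ell)\le\rho_i\le1$, the process stops with $t=O(\ell/\delta^2)=O(n^{0.21})$ pairs.

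Let $W$ be the set of unused vertices. A pair $\{j,j'\}\subset W$ is *bad for* $i\in W$ if $i\in S_{jj'}$ and $g_j-g_{j'}\notin B_i$. There are at most $\delta n^3$ such incidences. Let $I$ consist of the nonexceptional $i\in W$ with at most $\sqrt\delta\,n^2$ bad pairs. Then $n-|I|=O(n^{0.95})$, and $I$ contains at least $\beta n$ active vertices.

*Step 4: the union bound.* Fix $\Gamma,\varphi,\mu,\chi,a,c,I$, the case in Step 1, the list with its witness, and the values of $g$ on the list. Also fix the arc, which may be taken to start in $\chi(\Gamma)$. There are $\exp(o(n))$ choices. Condition on the class for this list. This determines $G[W]$, the set $S\cap W$, and, for $i\in W$, both $\rho_i$ and $B_i$ and whether $i$ is active. We need only consider classes that can arise in Steps 1–3.

Let $M$ count the vectors $g$ with the prescribed values such that every $i\in I$ has at most $\sqrt\delta\,n^2$ bad pairs, and the arc misses fewer than $\eta n$ values on $S\cap W$.

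Each $i\in I$ has a neighbor $j_0$ and a non-neighbor $j_1$ in $W\setminus\{i\}$, each lying in $O(\sqrt\delta\,n)$ pairs bad for $i$. With $O(n^{0.95})$ exceptions, the non-neighbors of $i$ thus have values in $g_{j_0}+B_i$, and its neighbors have values in $g_{j_1}+B_i$. Specifying $j_0,j_1$, the exceptions and their values costs $\exp(o(n))$. So (A.2) gives
$$M\le\exp(o(n))\,\rho_i^{-n}.$$
If $i$ is active, also specify the vertices missed by the arc, at cost $\exp(O(\eta\log(1/\eta))n)$. Then (A.3) applies to at least $\beta n$ coordinates. For small $\eta$ we obtain $M\le\exp(-\Omega(n))\rho_i^{-n}$.

For a fixed $g$, equation (A.1) at $i\in I$ prescribes a linear combination of the bits $(\sigma_{is})_s$. For independent bits, Fourier inversion bounds its probability by $\rho_i$. By Lemma A.1(c) and the bounds on $M$, the conditional probability that some counted $g$ satisfies all these equations is at most
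$$Mn^t\prod_{i\in I}\rho_i\le M^{1-|I|/n}\exp(-\Omega(n)).$$
Finally, $M^{1-|I|/n}\le|\Gamma|^{n-|I|}=\exp(o(n))$. ∎

#### Eigenvectors over large fields

The next lemma lets us treat all fields and eigenvalues together.

**Lemma A.3.** Let $f_1,\dots,f_r$, with $2\le r\le n^2$, be independent random tuples of polynomials in $\mathbb Z[x]$. Suppose that their lengths, degrees and coefficient bit lengths are $n^{O(1)}$. Let $\mathcal P$ be a set of prime ideals such that $\mathbb P(f_i\subset\mathfrak p)\le\rho\le1$ for all $i$ and all $\mathfrak p\in\mathcal P$. Then some $\mathfrak p\in\mathcal P$ contains every $f_i$ with probability at most $n^{O(1)}\rho^{r-2}$.

*Proof.* We may enlarge $\mathcal P$ to include all primes contained in its members. Suppose $\mathfrak p\in\mathcal P$ contains every tuple. Start from the zero ideal. If a polynomial in some tuple lies outside the current prime, pass to a prime inside $\mathfrak p$ that is minimal over both. Since $\mathbb Z[x]$ has dimension two, at most two moves lead to a member of $\mathcal P$ containing every tuple.

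Each move has $n^{O(1)}$ options. The first selects an irreducible factor of a nonzero polynomial. If that factor is a prime number, the second selects an irreducible factor modulo that prime. Otherwise it selects a prime divisor of a nonzero resultant, and then an irreducible factor modulo that prime.

Condition on the at most two tuples used. The others lie in a given resulting member of $\mathcal P$ with probability at most $\rho^{r-2}$. ∎

An element $\lambda$ of a field is **large** if the subfield it generates has more than $\exp(k^7)$ elements. In characteristic zero every element is large. A **$\lambda$-labeling** is an eigenlabeling in the field with $\varphi$ equal to multiplication by $\lambda$. A family is **dissociated** if its subset sums are distinct. Every member of a family is a $\{0,\pm1\}$-combination of any maximal dissociated subfamily.

**Proposition A.4.** With probability $1-\exp(-\Omega(n))$, the following holds over all fields. If $\lambda$ is large, $v$ is a nonconstant $\lambda$-labeling and $a\ne c$, then $(v_i-v_a)_{i\in S_{ac}}$ contains $k$ dissociated elements.

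*Proof.* *Step 1: structure spreads from a subset.* We first prove the following with probability $1-\exp(-\Omega(k^2n))$. If a $\lambda$-labeling has no $k$ dissociated entries on a set $S$ with $|S|\ge\beta n$, then it has no $k^2$ dissociated entries on $W=V\setminus S$. By Lemma A.1(a), we may work under $\mathbb P_0$.

Write $v_S=Uh$, where $U$ has entries in $\{0,\pm1\}$ and fewer than $k$ columns. Fix $S$, $U$, the exceptional set $Z$, the degrees $d_i$, and the value $Y$ of $A_{V\times S}U$. There are $n^{O(kn)}$ choices. We treat these as constants and do not condition on them. The unknowns $(v_W,h,\mu)$ solve, at $x=\lambda$, the linear system
$$(d_i-x)v_i-\sum_{j\in W}A_{ij}v_j-(Yh)_i-\mu=0\qquad(i\notin Z),\tag{A.4}$$
where $v_i$ means $(Uh)_i$ for $i\in S$. It suffices to bound by $\exp(-\Omega(k^2n))$ the probability of a solution with $k^2$ dissociated entries on $W$.

Suppose the symmetric matrix $\operatorname{diag}(d_i-\lambda)_{i\in W}-A_{W\times W}$ has nullity $m\ge n^{2/3}$ for some field and some $\lambda$. It then has a nonsingular principal block of order $|W|-m$. For each pair $i<j$ outside the block, the minor obtained by adding row $i$ and column $j$ vanishes at $\lambda$. Given all entries of $A$ other than these pairs, that minor is a fixed polynomial plus $\pm A_{ij}$ times the block's determinant. Apply Lemma A.3 to the primes not containing this determinant, and sum over blocks. The probability is $\exp(-\Omega(n^{4/3}))$.

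Otherwise, extend a basis of the $W$-rows of (A.4) at $\lambda$ to a basis of all rows. At most $n^{2/3}+k+4$ rows from $S$ are needed. Fix the basis and a set of pivot columns, in $\exp(O(n))$ ways. Condition on $A_{W\times W}$ and the basis rows. At least $\beta n/2$ independent rows from $S$ remain, and each gives a tuple of minors bordering the pivot block.

Let $\mathcal P$ consist of the kernels of the evaluations $x\mapsto\lambda$ at which the pivot block is nonsingular and the basis rows have a solution with $k^2$ dissociated entries on $W$. For each such prime, fix one such solution. If the tuple of row $i$ lies in the prime, then that row annihilates the solution. This prescribes $\sum_{j\in W}A_{ij}v_j$, which has probability $\exp(-\Omega(k^2))$. Lemma A.3 gives the required bound.

*Step 2: global structure is impossible.* Assume that $G$ is typical and satisfies Step 1 and Lemma A.2. Suppose the proposition fails, and subtract a constant so that $v_a=0$. Maximal dissociated subfamilies on $S_{ac}$ and its complement give $v=Uh$ on all of $V$. Now $U$ has $K\le2k^2$ columns and entries in $\{0,\pm1\}$, and it contains an identity block and a zero row. Thus $Uh'$ is nonconstant for every $h'\ne0$, over every field.

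Consider the matrix with rows $(e_i-e_j)^\top(L-x)U$, for $i,j\notin Z$. Its $K\times K$ minors have degree at most $K$ and coefficients of size $n^{O(K)}$. They all vanish at $\lambda'$ exactly when some $Uh'$ with $h'\ne0$ is a $\lambda'$-labeling.

We claim that no common zero $\lambda'$ generates a finite field $F'$ with $n^K<|F'|\le\exp(\ell)$. Otherwise take such a labeling $g=Uh'$ over $F'$. By pigeonhole, some nontrivial character has $\|\chi(h'_s)\|\le1/n$ for all $s$. All values $\chi(g_i)$ are within $K/n$ of zero, so $\chi\circ g$ is constant by Lemma A.2.

Whenever $\chi\circ g$ is constant, (A.1) makes $\chi(\lambda'g_i)$ constant outside $Z$, and hence everywhere by Lemma A.2. The characters constant on $g$ therefore form a nonzero $F'$-subspace of the one-dimensional character space. So $g$ is constant, a contradiction.

Suppose the minors have a common complex zero. They are then all divisible by a nonconstant integer polynomial of degree at most $K$ whose leading coefficient is $n^{O(K)}$. Choose a prime of size $n^{O(K)}$ exceeding both $n^K$ and the absolute value of that coefficient. A zero modulo this prime generates a field of order in $(n^K,n^{O(K^2)}]$, contradicting the claim.

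Suppose they have no common complex zero. Take a nonzero minor $f$, and minors $f_1,\dots,f_K$ that do not all vanish at any zero of $f$. For some integer $1\le t\le K^2$, the polynomial $\sum_jt^jf_j$ is coprime to $f$ over $\mathbb Q$. Their resultant, or $f$ itself if it is constant, is a nonzero integer of size $n^{O(K^2)}$ in the ideal of minors. Thus the original field has characteristic $0<p\le n^{O(K^2)}$.

Since $p^K\le\exp(k^7)$ and $\lambda$ is large, every minor vanishes identically modulo $p$. A generator of an extension of $\mathbb F_p$ of order in $(n^K,pn^K]$ again contradicts the claim. ∎

For a field $F$, let $X_F$ be the space of vectors in $F^n$ with sum zero. Put
$$q(v)=-\sum_{i<j}v_iv_j,\qquad\text{so that}\qquad 2q(v)=v\cdot v-(v\cdot\mathbf 1)^2.$$
A nonzero $v\in X_F$ is **singular** if $q(v)=0$. Using $q$ lets us include characteristic two.

**Proposition A.5.** With probability $1-\exp(-\Omega(k))$:

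(a) $L$ has simple spectrum, and every eigenvector in $X_{\mathbb R}$ has distinct entries.

(b) For every prime $p$ and every large $\lambda\in\overline{\mathbb F}_p$, every singular $\lambda$-eigenvector of $L$ has distinct entries.

*Proof.* We intersect all events with typicality and the event of Proposition A.4. For a list $\mathbf u$ of roots whose pairs form a forest, define
$$E_{\mathbf u}(\lambda)=\{v\in X_F:\ v\perp\mathbf u,\ (L-\lambda)v\in\operatorname{span}\mathbf u\}.$$
The empty list gives the eigenspace in $X_F$. If $\lambda$ is large and $|\mathbf u|\le2$, the nonzero elements are nonconstant $\lambda$-labelings. Indeed, a nonzero constant element would force $\lambda=0$ in positive characteristic.

If some $v\in E_{\mathbf u}(\lambda)$ has $v\cdot u\ne0$ for a root $u$, then $(\mathbf u,u)$ is a forest and
$$E_{\mathbf u,u}(\lambda)=E_{\mathbf u}(\lambda)\cap u^\perp.\tag{A.5}$$
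For $v'$ in the left side, pairing $(L-\lambda)v'$ with $v$ shows that its coefficient on $u$ vanishes. The other inclusion is clear.

*Test vectors.* Let $u=e_a-e_c$, and condition on the class for the single pair $(a,c)$. If $v_a=v_c$, moving a neighbor $i$ from $c$ to $a$ changes $Lv$ by $(v_a-v_i)u$. So the class determines $E_{\mathbf u,u}(\lambda)$. For a fixed $v$ in this space, membership in $E_{\mathbf u}(\lambda)$ prescribes $\sum_{i\in S_{ac}}\sigma_i(v_a-v_i)$. If $k$ of these coefficients are dissociated, this has probability at most $n\exp(-\Omega(k))$. If not, Proposition A.4 excludes membership when $v\ne0$, $\lambda$ is large and $|\mathbf u|\le2$.

We may therefore choose, for each such list and each class, $n^{O(1)}$ nonzero *test vectors* in the spaces $E_{\mathbf u,u}(\lambda)$ with $\lambda$ large. With probability $1-\exp(-\Omega(k))$,
$$\text{no test vector of }E_{\mathbf u,u}(\lambda)\text{ belongs to }E_{\mathbf u}(\lambda).\tag{A.6}$$

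*Characteristic zero.* The real spaces $E_{\mathbf u}(\lambda)$ are the eigenspaces of the compression of $L$ to $X_{\mathbb R}\cap\mathbf u^\perp$. For lists of length one to three, choose a test vector in each nonzero space.

If $|\mathbf u|\le2$ and $\dim E_{\mathbf u}(\lambda)\ge2$, choose a root not orthogonal to this space. Then (A.5) contradicts (A.6). So all these dimensions are at most one. An eigenvector in $X_{\mathbb R}$ orthogonal to a root $u$ would span $E_u(\lambda)$, again contradicting (A.6). Since $G$ is connected, (a) follows.

*Candidates in characteristic $p$.* Let $|\mathbf u|\in\{1,2\}$. The indicators of the forest's components form a basis of $\mathbf u^\perp$ over every field. Let $B$ and $C$ be the matrices of $v\cdot v'$ and $v\cdot Lv'$ in this basis, and put $\Psi(x)=\det(xB-C)\in\mathbb Z[x]$. The class determines $\Psi$. The preceding argument shows that $\Psi$ has distinct complex zeros, so we restrict to such classes.

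If $E_{\mathbf u}(\lambda)$ contains a singular vector $v$, take a basis starting with $v$. The first row and column of the pencil are divisible by $x-\lambda$, and their common entry is zero. So $(x-\lambda)^2$ divides $\Psi$ over $\overline{\mathbb F}_p$. Thus $p$ divides the nonzero resultant of $\Psi$ and $\Psi'$, which leaves $n^{O(1)}$ primes.

If $p\nmid\det B$, there are at most $n$ possible values of $\lambda$. If $\mathbf u=(u)$, there are at most $3n$ for every $p$. Indeed, fix any $L$ in the class. Then $\lambda$ is an eigenvalue of $L$ or a zero of $q(\operatorname{adj}(x-L)u)$, which is monic of degree $2n-2$ because $q(u)=1$.

In these two cases, choose test vectors as follows. If $E_{\mathbf u}(\lambda)$ has finitely many singular lines, there are at most two, and we take a vector on each. If it has infinitely many, take any singular vector. In the latter case the space has dimension at least three or is a plane on which $q$ vanishes, so each of its hyperplanes contains a singular vector.

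*Proof of (b).* Suppose a singular eigenvector $v$ is orthogonal to $u=e_a-e_c$. By (A.6), $E_u(\lambda)$ has infinitely many singular lines. Choose a root $u'$ with $v\cdot u'\ne0$. If $p\ne3$, let its pair contain $a$, so that $\det B=3$ for $(u,u')$. If $p=3$, choose its pair inside $S_{ac}$, as Proposition A.4 permits, so that $\det B=4$. By (A.5), $E_{u,u'}(\lambda)$ is a hyperplane of $E_u(\lambda)$. It therefore has a test vector, contradicting (A.6). ∎

#### Quotients of intermediate size

For $\Gamma=\bigoplus_{s=1}^r\mathbb Z/m_s$, with $r$ minimal, put $\alpha(\Gamma)=\prod_{s<t}\gcd(m_s,m_t)$. Call $g\in\Gamma^n$ **spread** if, for every nontrivial character $\chi$, every arc of length $\eta$ misses at least $\eta n$ of the values $\chi(g_i)$.

**Lemma A.6.** If $\Gamma$ is small, $g$ is spread and $y\in\Gamma^n$, then
$$\mathbb P(Lg=y)\le2\,\alpha(\Gamma)\,|\Gamma/2\Gamma|\,|\Gamma|^{1-n}.$$

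*Proof.* For $C\in\widehat\Gamma^n$, put $\Phi_C=\sum_iC_i((Lg)_i)$. The probability is at most $|\Gamma|^{-n}\sum_C|\mathbb E\,\omega(\Phi_C)|$. Extend $g$ and $C$ linearly to $\mathbb Z^n$, and define
$$b(z,z')=C(z)(g(z'))+C(z')(g(z)),\qquad|z|_C^2=\frac1{n^2}\sum_{i,j}\|b(z,e_i-e_j)\|^2.$$
The function $|\cdot|_C$ is subadditive. Put $\tau=n^{-0.1}$, and call $\{a,c\}$ *heavy* if $|e_a-e_c|_C^2>\tau$. Fix a maximal matching of heavy pairs, of size $s$.

*Size of each term.* Keep $s'=\min(s,\lfloor\tau n/100\rfloor)$ of these pairs. For each kept pair $\{a,c\}$, averaging gives a matching $\{i,j\}$ of the vertices outside the kept pairs with $\sum\|b(e_a-e_c,e_i-e_j)\|^2\ge\tau n/5$. The resulting rectangles $\{a,c\}\times\{i,j\}$ are edge-disjoint.

Call a rectangle *switchable* if its edges in $G$ form a perfect matching. Exchanging the two matchings preserves degrees and changes $\Phi_C$ by $\pm b(e_a-e_c,e_i-e_j)$. Condition on everything except these choices. In both models they are independent, with probabilities bounded away from $0$ and $1$. Hence
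$$|\mathbb E\,\omega(\Phi_C)|\le\mathbb E\exp\Big(-\Omega(1)\sum_{\text{switchable}}\|b(e_a-e_c,e_i-e_j)\|^2\Big).$$
Under $\mathbb P_0$ the rectangles are switchable independently, each with probability $\Omega(1)$. Lemma A.1(a) now gives
$$|\mathbb E\,\omega(\Phi_C)|\le\exp\big(2s'n^{0.6}-\Omega(s'n^{0.9})\big).$$
In particular, the terms with $s>\tau n/100$ contribute at most $|\Gamma|^n\exp(-\Omega(n^{1.8}))=o(1)$.

*Number of terms.* Let $s\le\tau n/100$, and let $V'$ be the set of unmatched vertices. Since $g$ is spread, the image of a random difference $e_i-e_j$, $i,j\in V'$, has all nontrivial Fourier coefficients in $[0,1-\Omega(1)]$. So every element of $\Gamma$ is the image of a sum of at most $D=O(\ell)$ roots in $V'$.

Let $z$ be a sum of at most $3D$ such roots with $g(z)=0$. Then $b(z,\cdot)=C(z)\circ g$ and $|z|_C\le3D\sqrt\tau=o(1)$. Spreadness forces $C(z)=0$. Consequently there is a homomorphism $B:\Gamma\to\widehat\Gamma$ with $C_i-C_j=B(g_i-g_j)$ on $V'$. There are thus at most $\exp(O(\ell^2))(n|\Gamma|)^{2s}$ choices of $C$, and the terms with $s\ge1$ contribute $o(1)$.

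If $s=0$, then for each root $z$ the map $b(z,\cdot)$, on sum-zero vectors, is a character composed with $g$. Spreadness makes it zero, so the bilinear form $B$ is skew-symmetric. There are $\alpha(\Gamma)|\Gamma/2\Gamma|$ such forms and $|\Gamma|$ choices of $C_1$. ∎

Write $g^s\in(\mathbb Z/m_s)^n$ for the components of $g$. Define $\operatorname{Gram}(g)$ to consist of the values $q(g^s)\bmod m_s$ and $g^s\cdot g^t\bmod\gcd(m_s,m_t)$ for $s<t$. It lies in a group of order $|\Gamma|\alpha(\Gamma)$.

**Lemma A.7.** Let $\Gamma$ be small and $a\ne c$. At most $2|\Gamma|^{n-4}/\alpha(\Gamma)$ vectors with $g_a=g_c=0$ have a given sum and a given value of $\operatorname{Gram}(g)$.

*Proof.* Choose the other coordinates uniformly, and consider a nontrivial character of $(\sum g_i,\operatorname{Gram}g)$. If it involves only the sum, its Fourier coefficient vanishes. Otherwise it gives a quadratic phase with polarization
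$$\sum_iB(g_i,g_i')-B'\Big(\sum_ig_i,\sum_ig_i'\Big),$$
where $B,B'$ are bilinear and $B\ne0$. The squared modulus of its Fourier coefficient is at most the density of the radical of this form. In the radical, $B(g_i,\cdot)$ is the same for all $i\ne a,c$, so the density is at most $2^{3-n}$. There are only $\exp(O(\ell^2))$ characters, and Fourier inversion finishes the proof. ∎

Call a vector with entries in a finite abelian group **isotropic** if its images $z,z'$ under any homomorphisms to $\mathbb Z/m$ and $\mathbb Z/m'$ satisfy
$$z\cdot\mathbf 1\equiv q(z)\equiv0\pmod m,\qquad z\cdot z'\equiv0\pmod{\gcd(m,m')}.$$
Homomorphisms preserve isotropy. If $g\in\Gamma^n$ is isotropic, then its sum is zero, and expanding shows that $\operatorname{Gram}(g+\gamma\mathbf 1)$ depends only on $\gamma$.

**Proposition A.8.** With probability $1-\exp(-\Omega(k))$, the following does not occur. A small group $\tilde\Gamma$ is generated by the entries of an isotropic vector $\tilde g$, two of these entries are equal, $L\tilde g=\varphi\tilde g$ for some endomorphism $\varphi$, and either

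(a) $\tilde\Gamma$ is elementary abelian of order greater than $\exp(k)$, or

(b) $\tilde\Gamma$ is generated by at most $2k$ elements and has order greater than $\exp(k^3)$.

*Proof.* Assume Lemma A.2, and fix $a\ne c$ with $\tilde g_a=\tilde g_c=\gamma$. Put $g=\tilde g-\gamma\mathbf 1$, let $\Gamma$ be generated by its entries, and let $\zeta=\sum g_i$. Then $n\gamma=-\zeta$, so $[\tilde\Gamma:\Gamma]\le n$. Also $\varphi(\tilde\Gamma)\subseteq\Gamma$, and $Lg=\varphi g+\mu\mathbf 1$ with $\mu=\varphi\gamma$. By Lemma A.2, $g$ is spread in $\Gamma$.

Given $\Gamma$ and $\varphi|_\Gamma$, the triple $(\zeta,\operatorname{Gram}g,\mu)$ has at most $|\Gamma|^{1+o(1)}$ possible values:

- If $\tilde\Gamma=\Gamma$, it is determined by $\gamma$.
- In case (a) with $\tilde\Gamma\ne\Gamma$, we have $\tilde\Gamma=\Gamma\oplus\langle\gamma\rangle$. Projection shows that $g$ is isotropic, so only $\mu$ is free.
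- In case (b), multiplication by $n$ maps $\tilde\Gamma$ into $\Gamma$, so $ng-\zeta\mathbf 1$ is isotropic. Thus $\zeta$ determines $n^2\operatorname{Gram}g$ and $n\mu=-\varphi\zeta$. This leaves $|\Gamma|n^{O(k^2)}=|\Gamma|^{1+o(1)}$ values.

By Lemmas A.6 and A.7, for each endomorphism and each triple, the expected number of spread solutions with $g_a=g_c=0$ is at most $4|\Gamma/2\Gamma|/|\Gamma|^3$. One occurrence gives $|\operatorname{Aut}\Gamma|$ solutions, by changing the identification of $\Gamma$ with its standard form.

The usual product formula for $|\operatorname{Aut}\Gamma|$ gives $|\operatorname{End}\Gamma|/|\operatorname{Aut}\Gamma|\le4^h$, where $h$ counts the distinct prime powers in the primary decomposition. Since $h!\le|\Gamma|$, this ratio is $|\Gamma|^{o(1)}$. By Markov's inequality, $\Gamma$ occurs with probability at most $|\Gamma/2\Gamma|\,|\Gamma|^{-2+o(1)}$.

There are $M^{o(1)}$ abelian groups of order $M$. Write $M=2^jm\ge\exp(k)/n$ with $m$ odd. The total probability is at most
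$$n^2\sum_{M\ge\exp(k)/n}\frac{M^{o(1)}}{2^jm^2}\le n^2\Big(\frac{n}{\exp k}\Big)^{1/2}\sum_{j\ge0,\,m\ge1}2^{-j/3}m^{-4/3}=\exp(-\Omega(k)).\qquad∎$$

#### Proof of Theorem 3.1

Assume that $G$ is typical and satisfies Lemma A.2 and Propositions A.5 and A.8. Let $u=e_a-e_c$ and $u'$ be roots for $e$ and $e'$, and let $L'$ be the Laplacian of $H$. Deleting $e$ subtracts $uu^\top$ from $L$, and
$$\frac{\det(x-L+uu^\top)}{\det(x-L)}=1+\sum_{j\ge0}\frac{u^\top L^ju}{x^{j+1}}.\tag{A.7}$$
So $H$ has $n$ vertices and
$$u^\top L^ju=u'^\top L'^ju'\qquad(j\ge0).\tag{A.8}$$
We use only these two facts about $H$.

By Proposition A.5(a), the vectors $\mathbf 1,u,Lu,\dots,L^{n-2}u$ form a basis. By (A.8), all inner products among $\mathbf 1$ and the $L^ju$ agree with those for $L'$ and $u'$. Hence there is a rational orthogonal matrix $Q$ with
$$Q\mathbf 1=\mathbf 1,\qquad Qu'=u,\qquad QL'=LQ.$$
The lattice $\Lambda=Q\mathbb Z^n$ is self-dual, is $L$-invariant and contains $u$. Put $N=\mathbb Z^n/(\mathbb Z^n\cap\Lambda)$. Let $\tilde g_i$ be the image of $e_i$, and let $\varphi$ be induced by $L$. Then $L\tilde g=\varphi\tilde g$ and $\tilde g_a=\tilde g_c$.

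*The vector $\tilde g$ is isotropic.* The dual of $\mathbb Z^n\cap\Lambda$ is $\mathbb Z^n+\Lambda$. So a homomorphism $N\to\mathbb Z/m$ sends $\tilde g$ to $my\bmod m$, for some $y\in\Lambda$ with $my\in\mathbb Z^n$. Since $Q$ preserves inner products and $\mathbf 1$, the numbers $y\cdot\mathbf 1$, $q(y)$ and $y\cdot y'$ are integers for $y,y'\in\Lambda$. The required congruences follow.

*The module $N$ is small.* Regard $N$ as a $\mathbb Z[x]$-module through $\varphi$. In a simple quotient $\mathbb F_p(\lambda)$, the vector $\tilde g$ becomes a $\lambda$-eigenvector with two equal entries. Expanding it in an $\mathbb F_p$-basis of the field shows that it is singular. By Proposition A.5(b), the quotient has order at most $\exp(k^7)$. Every composition factor of a finite module over a commutative ring occurs as a quotient, so all composition factors obey this bound.

If $|N/pN|>\exp(k)$ for some prime $p$, a composition series gives an elementary abelian quotient module of order in $(\exp(k),\exp(k+k^7)]$. This contradicts Proposition A.8(a). Hence $N$ is generated as a group by at most $2k$ elements. The same argument with Proposition A.8(b) gives $|N|\le\exp(k^3)$.

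*The isomorphism.* Each column $y$ of $Q$ defines a character of $N$ with $\tilde g_j\mapsto y_j\bmod1$. Since $y$ is a unit vector, at most $4/\eta^2$ of its entries exceed $\eta/2$ in absolute value. By Lemma A.2, its entries are all congruent modulo $1$.

Thus $Q^\top(e_i-e_j)$ is integral for all $i\ne j$. It has sum zero and squared norm two, so it is a root. The automorphisms of the root system $A_{n-1}$ are the coordinate permutations and their negatives. Therefore $Q=\pm P$ on $X_{\mathbb R}$ for a permutation matrix $P$. Both Laplacians annihilate $\mathbf 1$, so $L'=P^\top LP$ and $Pu'=\pm u$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** Assume that $G$ is typical and satisfies Theorem 3.1, and let $e$ be its last edge. Both $G$ and $G-e$ are connected.

In an LS diagram, the number of tuples with a given finite $d=t$ is the number of edges entering at time $t$. The number of vertex tuples with $d>t$ is the number of components at that time. So a filtered graph $H$ with the same diagram has a unique last edge $e'$, and both $H$ and $H-e'$ are connected. The tuples at the last two entry times record the two spectra, and Theorem 3.1 applies. ∎

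**Proof of Theorem 4.2(a).** We show that $f_{\rm diff}$ is injective. For the root $u$ of an edge, write $u^\top\exp(-L)u=\sum_\lambda w_\lambda\exp(-\lambda)$, where $w_\lambda$ is the squared projection of $u$ onto the $\lambda$-eigenspace. All $\lambda$ and $w_\lambda$ are algebraic. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over $\overline{\mathbb Q}$. Two edges with equal values therefore satisfy (A.8), so an automorphism of $G$ takes one to the other.

By Proposition A.5(a), an automorphism acts by $\pm1$ on each eigenvector in $X_{\mathbb R}$, and a nontrivial one fixes none of them. It would act as $-1$ on $X_{\mathbb R}$, which is impossible for $n\ge3$. So the two edges coincide, and Theorem 4.1 applies. ∎

**Proof of Theorem 4.2(b).** Let $\Delta$ be the difference between the two largest edge curvatures, counted with multiplicity. It suffices to show that $\mathbb P(\Delta=0)=o(1)$. Let $p$ be the edge probability under $\mathbb P_0$. In both models, graphs with the same degrees are equally likely.

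By Lemma A.1(a) and Hoeffding's inequality, with probability $1-o(1)$ every adjacency pattern to at most four vertices occurs within $n^{0.85}$ of its $\mathbb P_0$-expectation. Consider such a graph with $\Delta=0$. Choose two maximizing edges $ab$ and $e^*$, and let $c$ be the least vertex other than $a,b$. Fix an integer $m\in[n^{0.05},n^{0.1}]$.

A *move* selects two sets of $m$ vertices outside $\{a,b,c\}$. The vertices of $I$ are adjacent to $b,c$ but not $a$. The vertices of $I'$ are adjacent to $a$ but not $b,c$. The move transfers $I$ from $c$ to $a$, and $I'$ from $a$ to $c$, preserving all degrees. There are $(1+o(1))R$ moves, where
$$R=\binom{\lfloor p^2(1-p)n\rfloor}{m}\binom{\lfloor p(1-p)^2n\rfloor}{m}.$$
Given a resulting graph $G'$ and the ordered pair $(a,b)$, there are at most $(1+o(1))R$ reverse moves.

A move raises the codegree of $a,b$ by $m$, lowers that of $c,b$ by $m$, and preserves that of $a,c$. Codegrees of pairs avoiding $a,c$ change by $O(1)$. By the pattern estimates and Hoeffding's inequality for sampling without replacement, all remaining codegrees change by $o(m)$ for a $1-o(1)$ fraction of moves. Keep only those moves, and discard the $O(m/n)$ fraction that delete $e^*$. In $G'$, every old edge other than $ab$ now has curvature at least $2m$ below that of $ab$, and $e^*$ is at most $6m$ below.

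If every new edge is also at least $2m$ below $ab$, then $\Delta(G')\in[2m,6m]$, and $G'$ determines $(a,b)$ up to order.

Otherwise, given $G'$ and $(a,b)$, fix an edge violating this condition. It must be new, which forces a specified vertex into $I\cup I'$ and leaves $O(m/n)R$ reverse moves. Moreover, at most $2m$ other edges have curvature at least that of $ab$, so there are $O(m)$ choices for $(a,b)$.

Double counting gives
$$\mathbb P(\Delta=0)\le(2+o(1))\,\mathbb P(2m\le\Delta\le6m)+O(m^2/n)+o(1).$$
As $m$ ranges over powers of four, we obtain $\Omega(\log n)$ disjoint intervals $[2m,6m]$. One of them has probability $O(1/\log n)$. ∎

**Proof of Proposition 4.3.** All finite entries of the diagram are integers of size $O(n)$. The diagram is specified by $n$ vertex tuples and the multiplicities, each at most $n^2$, of $O(n)$ possible cycle tuples. So there are $\exp(O(n\log n))$ diagrams.

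By Lemma A.1(a), each isomorphism class has probability at most $\exp(-2cn^2)$ for some $c=c(\varepsilon)>0$. The diagrams shared by at most $\exp(cn^2)$ classes therefore have total probability $\exp(-\Omega(n^2))$. ∎
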